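# Regular Robust Equilibria Are Extreme: Guaranteeing the Benefits of Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nash equilibrium is robust to incomplete information if it survives every payoff perturbation of small prior probability. We show that, in any finite game, a regular equilibrium can be robust only if it is the sole correlated equilibrium on its support. It is then an extreme correlated equilibrium, and at most two agents randomize. This yields a converse to a theorem of Kajii and Morris: a regular totally mixed equilibrium is robust if and only if it is the unique correlated equilibrium. In generic games, these conclusions hold even if every perturbed type must have a dominant action. The results rest on an implementation theorem. When a game's only Nash equilibrium is regular, every sufficiently close correlated equilibrium on its support can be made the approximate outcome of *all* equilibria, using private signals and payoff perturbations of vanishing probability.

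## 1 Introduction

Mixed equilibria are the standard prediction in many models of pricing, contests, and participation. They raise two questions. An analyst wants to know whether the prediction survives a slight misspecification of the game. A designer wants to know whether a mediator can lead the agents to something better.

Rudov, Sandomirskiy, and Yariv (2026) show that better outcomes are typically available. A regular Nash equilibrium is an extreme correlated equilibrium exactly when at most two agents randomize, and with three or more, its welfare can generically be improved. But an available improvement does not dislodge the original equilibrium. Whatever signals a mediator sends, ignoring them remains an equilibrium. Is an improvable mixed equilibrium still a reliable prediction?

This paper shows that it is not, whenever the equilibrium is regular and the improvement uses only actions in its support. We use the criterion of Kajii and Morris (1997). An equilibrium is *robust* if every incomplete information game in which agents almost always have the original payoffs has an equilibrium with nearly the same outcome. We construct such games in which ignoring the signals is no longer an equilibrium, and no other strategy profile takes its place.

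For intuition, consider three agents with two actions each, all of whom mix at a regular equilibrium. Some correlated equilibrium other than this one exists. Suppose that a mediator sends its recommendations with a small fixed probability and otherwise sends independent noise. Since agents are indifferent against average play, even this weak correlation governs their choices. We arrange the signals so that agents can pass from ignoring the recommendations to obeying them, a few types at a time, with everyone almost optimizing along the way. Arbitrarily weak incentives can push play along such a path. They can therefore be supplied by types that are arbitrarily rare relative to the recommendations.

**Robustness and Extremality.** Section 3 shows that a regular robust equilibrium is the only correlated equilibrium on its support. Hence no regular equilibrium with three or more randomizing agents is robust, even if the game has no other Nash equilibrium. For regular totally mixed equilibria, the condition is also sufficient. In generic games, the same statements hold for the less demanding notion of robustness in which perturbed types have dominant actions.

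**Guaranteed Improvements.** Section 4 gives the underlying implementation theorem. A regular equilibrium can be displaced by a fixed amount toward any correlated equilibrium on its support, using perturbations of vanishing probability. All remaining equilibrium outcomes stay close to the game's other Nash equilibria. In a generic game whose strictly worst Nash equilibrium has three or more randomizing agents, a designer can thus raise the welfare that is guaranteed across all equilibria. Section 5 describes the construction.

**Summing up.** For a regular equilibrium, any scope for correlation within its support rules out robustness. The same scope lets a designer move play without relying on favorable equilibrium selection.

### Related literature

Kajii and Morris (1997) prove that a unique correlated equilibrium is robust. They also give a game whose unique Nash equilibrium is strict but not robust. Later sufficient conditions use potentials (Ui, 2001; Morris and Ui, 2005). The closest necessity result we know is that of Oyama and Takahashi (2020), who characterize robust action profiles in generic binary-action supermodular games. Morris, Oyama, and Takahashi (2024) study implementation in binary-action supermodular games. Our results concern mixed equilibria and need no order structure.

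Robustness to *canonical* elaborations, in which perturbed types have dominant actions, is discussed by Kajii and Morris (2020). It is strictly weaker than robustness, as Takahashi (2020) shows for sets and Hoshino and Ui (2026) show for single equilibria. The latter use perturbed types who are paid to predict others' actions. Our construction also uses rare types that react to others' play, but in generic games these types keep the original payoffs. Weinstein and Yildiz (2007) and Oyama and Tercieux (2010) obtain broad negative results under interim notions of closeness and non-common priors, respectively. We maintain a common prior and ex ante closeness.

Rudov, Sandomirskiy, and Yariv (2026) deduce from their theorem that at most two agents randomize at a unique correlated equilibrium. For regular equilibria, we show that robustness alone has this implication. Viossat (2008) and Sandomirskiy and Wincelberg (2026) study games with a unique correlated or coarse correlated equilibrium.

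The proof borrows several ideas. Signals on a circle resemble those of global games (Carlsson and van Damme, 1993), and chains of types go back to Rubinstein (1989). Govindan and Wilson (2005) realize perturbations of a fixed-point map as perturbations of a game. Players act as logical gates in Daskalakis, Goldberg, and Papadimitriou (2009). Lemma 2 is an elementary form of a standard principle of equivariant topology; see Ize and Vignoli (2003).

## 2 Model

Let $\Gamma=(N,(A_i),(u_i))$ be a finite game with $n\ge2$ agents. Distances between distributions are measured in the $\ell^1$ norm. For $S=\prod_iS_i\subseteq A$, let $\mathrm{CE}(\Gamma;S)$ be the set of correlated equilibria of $\Gamma$ that put no weight outside $S$.

A Nash equilibrium $\nu$ with support $S$ is **regular** if no action outside $S_i$ is a best reply to $\nu_{-i}$ and the Jacobian of the indifference conditions on $S$ is nonsingular. A property holds in a **generic game** if it holds on an open set of payoffs whose complement has measure zero. In a generic game, all Nash equilibria are regular (Harsanyi, 1973).

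**Elaborations and robustness.** An **elaboration** of $\Gamma$ has the same agents and actions, a countable state space with a common prior, and bounded state-dependent payoffs. Each agent has an information partition, whose cells are her **types**. A type of agent $i$ is **normal** if her payoff is $u_i$ at each of its states, and **committed** if it has a strictly dominant action.

In an **$\varepsilon$-elaboration**, all agents are normal with probability at least $1-\varepsilon$. An elaboration is **canonical** if every type is normal or committed. Equilibrium in an elaboration means Bayesian Nash equilibrium, and its **outcome** is the induced distribution on $A$. Finite elaborations have equilibria by Nash's theorem.

A Nash equilibrium $\nu$ is **robust** if, for every $\delta>0$, there is $\varepsilon>0$ such that every $\varepsilon$-elaboration has an equilibrium outcome within $\delta$ of $\nu$. It is **canonically robust** if this holds for canonical $\varepsilon$-elaborations.

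We use three earlier results.

- **(KM)** If a finite game has a unique correlated equilibrium, that equilibrium is robust (Kajii and Morris, 1997).
- **(RSY1)** A regular Nash equilibrium is an extreme point of the set of correlated equilibria exactly when no more than two agents randomize (Rudov, Sandomirskiy, and Yariv, 2026, Theorem 1).
- **(RSY2)** In a generic game, if three or more agents randomize at a Nash equilibrium with support $S$, some element of $\mathrm{CE}(\Gamma;S)$ has strictly higher utilitarian welfare (ibid., Proposition 1, whose proof constructs the improvement on $S$).

**Rock–paper–scissors and robustness.** Let a win pay $1$, a tie $0$, and a loss $\ell<1$. Uniform randomization is a regular equilibrium, and it is extreme for every $\ell$.

Take a correlated equilibrium in which ties have probability $p$. Summed over the agents, the advantage of obeying over always playing the action that beats the recommendation is $1-3p$. The advantage over always playing the action that loses to it is $\ell(1-3p)$. If $\ell<0$, both must vanish. All incentive constraints then bind, which forces the uniform distribution. By (KM), the equilibrium is robust.

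If $0\le\ell<1$, the Nash equilibrium is still unique. An agent who omits an action leads her opponent to omit the action that beats it, and repeating this argument eliminates every action. However, the uniform distribution on the six profiles without ties is now a correlated equilibrium. Our results imply that the Nash equilibrium is robust exactly when $\ell<0$.

## 3 A Converse to the Kajii–Morris Theorem

Robustness of a regular equilibrium leaves no room for correlation among the actions it uses.

**Theorem 1.** *Let $\nu$ be a regular Nash equilibrium of a finite game, with support $S$. If $\nu$ is robust, then $\mathrm{CE}(\Gamma;S)=\{\nu\}$. In a generic game, the same conclusion holds whenever $\nu$ is canonically robust.*

The proof is in Appendix C. If $\nu$ is an average of two correlated equilibria, both are supported on $S$. The conclusion of the theorem therefore makes $\nu$ extreme, and (RSY1) applies.

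**Corollary 1.** *A regular robust equilibrium is an extreme correlated equilibrium, and at most two agents randomize in it. In a generic game, this holds for every canonically robust equilibrium.*

When $S=A$, Theorem 1 and (KM) give a characterization.

**Corollary 2.** *A regular totally mixed equilibrium is robust if and only if it is the unique correlated equilibrium. In a generic game, both properties are equivalent to its canonical robustness.*

For these equilibria, a requirement on all nearby type spaces thus reduces to a linear programming problem.

Without total mixing, the condition in Theorem 1 is not sufficient. It holds at every strict equilibrium, including the risk-dominated equilibrium of a $2\times2$ coordination game. Upsetting a strict equilibrium, however, requires signals that move beliefs substantially. If such signals are rare, our condition is exact.

Call an elaboration an **$(\varepsilon,\tau)$-elaboration** if, with probability at least $1-\varepsilon$, every agent is normal and her posterior over the others' types is within $\tau$ of their prior distribution. Say that $\nu$ is **robust to weak correlation** if, for some $\tau>0$, the definition of robustness holds with $(\varepsilon,\tau)$-elaborations in place of $\varepsilon$-elaborations.

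**Proposition 1.** *A regular Nash equilibrium $\nu$ with support $S$ is robust to weak correlation if and only if $\mathrm{CE}(\Gamma;S)=\{\nu\}$.*

## 4 Guaranteed Improvements

We prove that an equilibrium is not robust by specifying where it goes.

**Theorem 2.** *Let $\nu$ be a regular Nash equilibrium of a finite game, with support $S$, and let $\rho>0$. There is $\bar\theta>0$ with the following property. For every $\theta\in(0,\bar\theta]$, $\mu\in\mathrm{CE}(\Gamma;S)$, and $\varepsilon>0$, there is a finite $\varepsilon$-elaboration in which every equilibrium outcome is either*

- *within $\varepsilon$ of $(1-\theta)\nu+\theta\mu$, or*
- *within $\rho$ of a Nash equilibrium of $\Gamma$ other than $\nu$.*

*In a generic game, the elaboration can be chosen canonical, except possibly when exactly two agents randomize and each uses two actions.*

The size $\theta$ of the displacement stays fixed as the probability $\varepsilon$ of the perturbation vanishes. At $\varepsilon=0$, in contrast, $\nu$ is always an equilibrium outcome.

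Call a distribution **fully implementable** if, for every $\varepsilon>0$, some finite $\varepsilon$-elaboration has all its equilibrium outcomes within $\varepsilon$ of it. Since $\mathrm{CE}(\Gamma;S)$ is a polytope, the set $(1-\bar\theta)\nu+\bar\theta\,\mathrm{CE}(\Gamma;S)$ is a relative neighborhood of $\nu$ in it.

**Corollary 3.** *If $\nu$ is the only Nash equilibrium and is regular, then every correlated equilibrium on its support that is sufficiently close to $\nu$ is fully implementable.*

In particular, if one of these correlated equilibria benefits all agents, a strict Pareto improvement can be guaranteed. This is the case in rock–paper–scissors with $0\le \ell<1$.

With several Nash equilibria, a cautious designer cares about the worst one. We measure welfare by $\sum_iu_i$.

**Corollary 4.** *In a generic game, let $\nu$ be a Nash equilibrium with three or more randomizing agents. Suppose that all other Nash equilibria, if any, have strictly higher welfare. Then there is $c>0$ such that, for every $\varepsilon>0$, some finite canonical $\varepsilon$-elaboration has welfare at least $c$ above that of $\nu$ in all its equilibria.*

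To see this, take $\mu$ from (RSY2). Choose $\rho$ so that outcomes within $\rho$ of the other equilibria exceed the welfare of $\nu$ by a fixed margin. Then apply Theorem 2 with $\theta=\bar\theta$ and small $\varepsilon$. A bounded subsidy turns a normal type into a committed one, so the expected cost of this fixed gain is arbitrarily small.

## 5 Construction of the Elaborations

The proof of Theorem 2 has four steps.

**Signed priors.** Types are mostly independent, and most agents receive no signal. If average play is near $\nu$, an agent without a signal must use every action in $S_i$. Her indifference pins average play to $\nu$. The independent part of the prior then exerts no incentive within $S$, and only a small correction to it matters. Because the independent part dominates, this correction may take negative values. We can therefore work in the game restricted to $S$, with a signed prior.

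**A path to obedience.** Some types receive a recommendation drawn from $\mu$, together with a noisy observation of a point on a circle. We let the arc of obedient types grow until it covers the circle. Incentives fail only near its two endpoints. Other types, whom we call helpers, correct these failures by varying their mixtures. A helper's signal is correlated with location through a rapidly oscillating function, so she barely feels the arc and stays almost indifferent. Together, helpers of many frequencies produce a correction concentrated at the endpoints.

**Removing other equilibria.** The signals may create many other equilibria. The information structure is invariant under rotation, so an equilibrium that depends on location belongs to a whole circle of equilibria. A small perturbation of the equilibrium equations removes all such circles. The equilibria that remain do not depend on location, and each is joined to obedience by a path as above. A second small perturbation slides them along these paths.

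**Feedback from rare types.** These perturbations are small payoff adjustments that depend on the whole strategy profile. We produce them with rare types who respond to others' strategies and act as logical gates. If such types have the original payoffs, each is also influenced by the types it is meant to influence. In a generic game, influence along some cycle of agents is stronger in one direction than in the other. Repeating the cycle amplifies a signal while overcoming the reverse influence.

Appendix A carries out the second and third steps, and Appendix B the first and fourth.

## 6 Discussion

Our results turn the extremality criterion into a necessary condition for robustness of a regular equilibrium. Some nondegeneracy is needed: if payoffs are constant, every mixed profile is robust.

Three limitations remain. The statements about canonical elaborations are generic, so they do not cover every regular equilibrium of a potential or symmetric game; the statements about general elaborations do. Theorem 2 is local and does not identify all fully implementable outcomes. Finally, we use Bayesian Nash equilibrium in elaborations, as Kajii and Morris do. The argument does not address the correlated solution concepts of Pram (2019) and Morris and Ui (2025).

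## A Implementation with Signed Priors

In Appendices A and B, $\nu$ is a regular Nash equilibrium that is not pure, and $S$ is its support. The letter $C$ denotes constants that depend only on $\Gamma$ and $\nu$ and may change from line to line.

### A.1 Regularity and Signed Structures

Let $E_i$ be the Euclidean space of vectors in $\mathbb R^{S_i}$ whose coordinates sum to zero. For a signed measure $\lambda$ on $A_{-i}$, let $U_i(\lambda)$ be the orthogonal projection of $(u_i(a_i,\lambda))_{a_i\in S_i}$ onto $E_i$. Thus $U_i(\nu_{-i})=0$.

Define $J_{ij}\colon E_j\to E_i$ by $J_{ij}x=U_i(x\otimes\nu_{-ij})$ for $j\ne i$, and set $J_{ii}=0$. By regularity, the block matrix $(J_{ij})$ is invertible. Hence at least two agents randomize, and if exactly two do, they use equally many actions. We also have the following facts.

- **(R1)** For each $i$, $\sum_{j\ne i}J_{ij}E_j=E_i$.
- **(R2)** If $x\in E_i$ and $J_{ji}x=0$ for all $j$, then $x=0$.
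- **(R3)** For $m\in\prod_i\Delta(S_i)$ near $\nu$, we have $\|m-\nu\|\le C\max_i\|U_i(m_{-i})\|$. Moreover, $\nu$ is an isolated Nash equilibrium.
- **(R4)** Every $y\in E_i$ equals $U_i(\lambda)$ for a nonnegative measure $\lambda$ on $S_{-i}$ of mass at most $C\|y\|$.

Fact (R3) follows from the inverse function theorem and the strict inferiority of actions outside $S$. For (R4), take a signed solution from (R1) and add a multiple of $\nu_{-i}$.

A **signed structure** consists of compact metric type spaces $T_i$, measures $q_i$ on them with full support and mass at most $3$, and a continuous function $r\colon\prod_iT_i\to\mathbb R$. It is **$B$-bounded** if $r\ge-B$ and $\int|r(t_i,\cdot)|\,dq_{-i}\le B$ for all $i$ and $t_i$.

Let $\Sigma$ be the set of profiles of continuous strategies $\sigma_i\colon T_i\to\Delta(S_i)$. Let $X$ be the space of profiles of continuous maps $w_i\colon T_i\to E_i$, with the supremum norm. Incentives $v(\sigma)\in X$ and the outcome $o(\sigma)\in\mathbb R^S$ are given by

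$$
v_i(\sigma)(t_i)=\int r(t)\,U_i\Big(\bigotimes_{j\ne i}\sigma_j(t_j)\Big)\,dq_{-i},\qquad o(\sigma)=\int r(t)\bigotimes_j\sigma_j(t_j)\,dq. \tag{1}
$$

We say that $\sigma$ is **optimal for** $w\in X$ if every $\sigma_i(t_i)$ is supported on the largest coordinates of $w_i(t_i)$. A **$\gamma$-equilibrium** is a pair $(\sigma,w)$ such that $\sigma$ is optimal for $w$ and $\|w-v(\sigma)\|<\gamma$.

### A.2 Paths of Approximate Equilibria

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. A structure is **circular** if it has the following form. Each $T_i$ is a finite disjoint union of copies of $\mathbb T$, and $q_i$ is uniform on each copy. Each copy has an integer speed $k\ge1$, and **rotation by $y$** moves its point $x$ to $x+ky$. The function $r$ is unchanged when all types are rotated by the same $y$. Functions that are constant on each copy are called **invariant**.

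**Lemma 1.** *There is $B$ such that, for all $\mu\in\mathrm{CE}(\Gamma;S)$ and $\gamma>0$, some $B$-bounded circular structure has an invariant profile $\sigma^*$ with the following properties. It is optimal for $v(\sigma^*)$, and $o(\sigma^*)=\mu$. Every invariant $\gamma$-equilibrium is joined to $(\sigma^*,v(\sigma^*))$ by a continuous path of $2\gamma$-equilibria.*

*Proof.* **The structure.** Let $M$ be a large perfect square. Let $(\pi_k)$ be the probability distribution on the integers $\sqrt M\le k\le M^2$ proportional to $M/(M^2+k^2)$. These numbers sum to at most $2$, so

$$
\pi_k\ge \frac{M}{2(M^2+k^2)}. \tag{2}
$$

Let $L=\{(i,a_i):i\in N,\ a_i\in S_i\}$. Agent $i$ has two sorts of types.

- **Receivers** $(a_i,x)$ form one circle for each $a_i\in S_i$, with speed $1$ and mass $1/|S_i|$.
- **Helpers** $(\ell,k,x)$ form one circle for each $\ell\in L$ and each $k$, with speed $k$ and mass $\pi_k/|L|$.

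Each sort has total mass one. Fix a smooth even probability density $f$ supported in $[-1,1]$, and let $F(x)=Mf(Mx)$, viewed as a density on $\mathbb T$. Set $r=r^0+r^1$, where the two terms are defined as follows.

If every agent $i$ is a receiver $(a_i,x_i)$, let

$$
r^0(t)=|S|\,\mu(a)\int_{\mathbb T}\prod_iF(x_i-y)\,dy .
$$

If exactly one agent $i$ is a receiver $(a_i,x_i)$ and each $j\ne i$ is a helper $(\ell_j,k_j,x_j)$, let

$$
r^1(t)=\Lambda\sum_{j\ne i:\ \ell_j=(i,a_i)}\operatorname{Re}\,e(x_j-k_jx_i).
$$

Both terms vanish at all other profiles. The constant $\Lambda$ is chosen below and depends only on $\Gamma$ and $\nu$. The structure is circular. It is $B$-bounded with $B$ independent of $M$ and $\mu$, because $r^0\ge0$, $\int r^0dq_{-i}\le|S_i|$, and $|r^1|\le n\Lambda$.

Write $v=v^0+v^1$ accordingly. At an invariant profile, $r^1$ contributes nothing to (1): in each term, $x_i$ or $x_j$ is integrated out, and the strategies do not depend on it.

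Under $\sigma^*$, let receiver $(a_i,x)$ play $a_i$ and let the helpers of agent $i$ play $\nu_i$. Then $w^*=v(\sigma^*)$ equals $|S_i|U_i(\mu(a_i,\cdot))$ on receivers and zero on helpers. Thus $\sigma^*$ is optimal for $w^*$, and $o(\sigma^*)=\mu$.

**The receivers' path.** Let $(\sigma^\circ,w^\circ)$ be an invariant $\gamma$-equilibrium. Helpers have $v=0$. We first shrink $w^\circ$ to zero on helpers, and then move their strategies linearly to $\nu$. No incentives change, so we may assume that helpers play $\nu$ and have $w^\circ=0$.

For $\alpha\in[0,1]$, let $g_\alpha=F*\mathbf 1_{[0,\alpha]}$, so that $g_0=0$ and $g_1=1$. Fix a smooth $\chi\colon\mathbb R\to[0,1]$ equal to one on $[-3,3]$ and zero outside $[-4,4]$. Put

$$
\chi_\alpha(x)=1-\big(1-\chi(Mx)\big)\big(1-\chi(M(x-\alpha))\big),
$$

with $x$ and $x-\alpha$ represented in $[-\frac12,\frac12)$. Let $(s,\alpha)$ traverse the three segments $(0,0)\to(1,0)\to(1,1)\to(0,1)$. On receivers, set

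$$
\sigma=(1-g_\alpha)\sigma^\circ+g_\alpha\sigma^*,\qquad w=(1-s\chi_\alpha)\big((1-g_\alpha)w^\circ+g_\alpha w^*\big).
$$

On helpers, set $w=0$.

If $s\chi_\alpha(x)<1$, then either $\alpha\in\{0,1\}$ or $x$ is more than $3/M$ away from both $0$ and $\alpha$. In either case, $g_\alpha$ is identically zero or identically one within $2/M$ of $x$. Then $\sigma$ and $v^0(\sigma)$ at $x$ agree with their values under $\sigma^\circ$ or under $\sigma^*$. If $s\chi_\alpha(x)=1$, then $w=0$ at $x$. Consequently, receivers' strategies are optimal for $w$ everywhere, and

$$
\|w-(1-s\chi_\alpha)v^0(\sigma)\|<\gamma\quad\text{on receivers.} \tag{3}
$$

**The helpers' path.** For $\ell=(i,a_i)$, define the required correction

$$
H_\ell(x)=-s\chi_\alpha(x)\,v^0_i(\sigma)(a_i,x).
$$

The function $v_i^0(\sigma)(a_i,\cdot)$ is the convolution of $F$ with a function bounded by $C$. Hence $\|H_\ell\|\le C$ and $\|H_\ell''\|\le CM^2$. The support of $H_\ell$ has length at most $16/M$. Its Fourier coefficients are thus bounded by $C/M$ and, for $k\ne0$, by $CM/k^2$. Therefore

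$$
\|\widehat H_\ell(k)\|\le \frac{CM}{M^2+k^2}. \tag{4}
$$

By (R1), a fixed linear right inverse provides vectors $c_{j\ell k}$ in the complexification of $E_j$, for $j\ne i$, with

$$
\sum_{j\ne i}J_{ij}c_{j\ell k}=\frac{2|L|}{\Lambda\pi_k}\widehat H_\ell(k).
$$

Set $c_{i\ell k}=0$. Let helper $(\ell,k,x)$ of agent $j$ play $\nu_j+2\operatorname{Re}(c_{j\ell k}e(x))$. By (2) and (4), $\|c_{j\ell k}\|\le C/\Lambda$, with $C$ independent of $\Lambda$. We fix $\Lambda$ so large that all these strategies lie in $\Delta(S_j)$. They vary continuously with $(s,\alpha)$ and equal $\nu_j$ when $s=0$.

Every helper circle of agent $j$ plays $\nu_j$ on average. Integrating over the helpers therefore gives

$$
v^1_i(\sigma)(a_i,x)=\frac{\Lambda}{|L|}\sum_k\pi_k\sum_{j\ne i}\operatorname{Re}\big(J_{ij}c_{j\ell k}e(kx)\big)=\sum_{\sqrt M\le|k|\le M^2}\widehat H_\ell(k)e(kx).
$$

By (4), this is within $C/\sqrt M$ of $H_\ell(x)$.

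For a helper, $v^0=0$. Each term of her $v^1$ contains an integral over a receiver's position of the form

$$
\int_{\mathbb T}\operatorname{Re}\,e(x_j-k_jx_i)\,\sigma_i(a_i,x_i)\,dx_i .
$$

Its norm is at most $C|\widehat g_\alpha(k_j)|\le C/k_j\le C/\sqrt M$. So $\|v(\sigma)\|\le C/\sqrt M$ on helpers. Together with (3), these bounds give $\|w-v(\sigma)\|<2\gamma$ along the whole path when $M$ is large. The path ends at $(\sigma^*,w^*)$. ∎

### A.3 Removing Solutions That Are Not Invariant

**Lemma 2.** *Let $V=V_0\times\mathbb C^d$, where $V_0$ is a Euclidean space. Let $y\in\mathbb T$ act on $V$ by*

$$
(z_0,z_1,\dots,z_d)\mapsto(z_0,e(k_1y)z_1,\dots,e(k_dy)z_d),
$$

*where the $k_l$ are nonzero integers. Let $G\colon V\to V$ be continuous and commute with this action, and let $Z\subset V$ be compact. Then $G$ can be approximated uniformly on $Z$ by continuous maps whose zeros in $Z$ are finitely many and lie in $V_0\times\{0\}$.*

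*Proof.* Convolving with a radial mollifier, we may assume that $G=(G^0,\dots,G^d)$ is smooth. For $b\in V$, consider the map

$$
z\mapsto G(z)-(b_0,b_1z_1,\dots,b_dz_d).
$$

Let $z$ be a zero, and let $I=\{l\ge1:z_l\ne0\}$. Then

$$
\big(b_0,(b_l)_{l\in I}\big)=\Phi_I(z):=\big(G^0(z),(G^l(z)/z_l)_{l\in I}\big).
$$

The map $\Phi_I$ is smooth from $V_0\times(\mathbb C\setminus\{0\})^I$ to $V_0\times\mathbb C^I$, and these have equal dimension. If $I\ne\varnothing$, the orbits are regular curves on which $\Phi_I$ is constant, so every point is critical. By Sard's theorem, the image of $\Phi_I$ is null.

For almost every $b$, therefore, all zeros have $I=\varnothing$, and $b_0$ is a regular value of $\Phi_\varnothing$. The zeros then form a closed discrete set, so finitely many lie in $Z$. Such $b$ can be arbitrarily small. ∎

### A.4 Enforcing an Outcome by Small Feedback

A **feedback** on a finite structure is a continuous map $h\colon\Sigma\to X$. It **$\gamma$-enforces** $\mu$ if $\|h(\sigma)\|\le\gamma$ for all $\sigma$, and every $\sigma$ that is optimal for $v(\sigma)+h(\sigma)$ satisfies $\|o(\sigma)-\mu\|\le\gamma$.

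**Proposition 2.** *There is $B$ such that, for all $\mu\in\mathrm{CE}(\Gamma;S)$ and $\gamma>0$, some finite $B$-bounded structure has a feedback that $\gamma$-enforces $\mu$.*

*Proof.* Take the structure from Lemma 1. We construct a feedback that $11\gamma$-enforces $\mu$, which suffices.

**Step 1: an equation for approximate equilibria.** Put $\eta=\gamma/4$. For $z\in X$, let $\beta(z)\in\Sigma$ assign to $t_i$ the point of $\Delta(S_i)$ nearest to $\nu_i+z_i(t_i)/\eta$. The map $\beta$ is continuous. The first-order condition for a projection gives

$$
\sigma=\beta(z)\iff\sigma\text{ is optimal for }w=z-\eta(\sigma-\nu). \tag{5}
$$

Let $R(z)=z-v(\beta(z))$. Under (5), $R(z)$ differs from $w-v(\sigma)$ by less than $\gamma/2$.

Let $X_0$ be the finite-dimensional space of invariant functions, and set

$$
K=\{z\in X_0:\|R(z)\|\le\gamma/2\},\qquad O=\{z\in X:\|R(z)\|<3\gamma\}.
$$

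The set $K$ is compact because $v$ is bounded. Its points correspond to invariant $\gamma$-equilibria. By Lemma 1, each is joined within the open set $O$ to $z^*=v(\sigma^*)+\eta(\sigma^*-\nu)$. Note that $o(\beta(z^*))=\mu$.

**Step 2: reduction to finite dimension.** Cover $K$ by finitely many balls of $X_0$ that are centered in $K$ and contained in $O$. Trigonometric polynomials are dense in $X$. We can therefore join the centers to $z^*$ within $O$ by polygonal paths whose vertices are trigonometric polynomials on every circle.

Let $\mathcal F\subset X$ consist of the incentive functions given by (1) for arbitrary strategies and arbitrary measures $q_j$ of mass at most $3$. This family is bounded and equicontinuous.

Let $V\subset X$ consist of the trigonometric polynomials up to a large degree. Let $\Pi\colon X\to V$ be the corresponding Fejér operator, applied circle by circle. It has norm one, fixes $X_0$, and commutes with rotations. Choose the degree so large that $V$ contains the polygonal paths and $\Pi$ moves every element of $\mathcal F$ by at most $\gamma$. Then $K$ lies in the connected component $O^*$ of $z^*$ in $O\cap V$.

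The map $G(z)=z-\Pi v(\beta(z))$ on $V$ commutes with rotations, equals $R$ on $X_0$, and is within $\gamma$ of $R$ on $V$. Let $Z$ be a compact box in $V$ containing the ball of radius $\sup_{w\in\mathcal F}\|w\|+9\gamma$. In particular, $O^*\subset Z$.

**Step 3: moving the zeros.** In Fourier coordinates, Lemma 2 applies with $V_0=X_0$. It gives a map $G_1$ within $\gamma/2$ of $G$ on $Z$ whose zeros in $Z$ are finitely many and invariant. They belong to $K$, and hence to $O^*$.

In a connected open subset of a Euclidean space, any point can be moved to any other by a compactly supported homeomorphism (Milnor, 1965, §4, proof of the Homogeneity Lemma). In dimension at least two, deleting finitely many points preserves connectedness, so finitely many points can be moved one at a time. Hence there is a homeomorphism $\psi$ of $V$, equal to the identity outside $O^*$, that takes all these zeros into the neighborhood

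$$
\{z:\|o(\beta(z))-\mu\|<\gamma/2\}
$$

of $z^*$. All zeros of $G_2=G_1\circ\psi^{-1}$ in $Z$ lie in this neighborhood.

On $O^*$ we have $\|G\|<4\gamma$ and $\|G_2\|<5\gamma$. Elsewhere in $Z$, we have $G_2=G_1$. Thus $\|G-G_2\|\le9\gamma$ on $Z$.

**Step 4: finitely many types.** Replace each circle by $D$ equally spaced points that share its mass equally. For large $D$, the resulting structure is $(B+1)$-bounded. For a profile $\sigma$ on this grid, formula (1) defines an outcome $o^D(\sigma)$ and incentives $v^D(\sigma)\in\mathcal F$ at all types, including those off the grid. For $z\in Z$, set

$$
\Psi(\sigma,z)=\Pi v^D(\sigma)+(G-G_2)(z),
$$

$$
h(\sigma,z)=\Psi(\sigma,z)-v^D(\sigma)-\eta(\sigma-\nu),
$$

with $h$ evaluated on the grid. Then $\Psi(\sigma,z)\in Z$ and $\|h\|\le11\gamma$.

Suppose that $z=\Psi(\sigma,z)$ and that $\sigma$ is optimal for $v^D(\sigma)+h(\sigma,z)$. By (5), $\sigma=\beta(z)$ on the grid. It follows that

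$$
G_2(z)=\Pi\big(v^D(\beta(z))-v(\beta(z))\big).
$$

The set $\beta(Z)$ is compact and hence equicontinuous. As $D\to\infty$, both this expression and $o^D(\beta(z))-o(\beta(z))$ therefore tend to zero uniformly on $Z$. By compactness, any such $z$ is close to a zero of $G_2$ when $D$ is large. We fix $D$ so that every such pair satisfies $\|o^D(\sigma)-\mu\|\le\gamma$.

**Step 5: storing $z$ in strategies.** Identify $Z$ affinely with a unit cube. Choose an agent $i$ with $|S_i|\ge2$ and an action $b\in S_i$. Give this agent one additional type for each coordinate $l$ of the cube, with total additional mass one. Set $r=0$ at profiles containing these types. They have zero incentives, and they affect neither the outcome nor anyone else's incentives.

Let $z_l$ be the probability that the $l$-th new type plays $b$. Her feedback is $\gamma(\Psi_l(\sigma,z)-z_l)$ times the projection onto $E_i$ of the unit vector at $b$. If $\Psi_l>z_l$, optimality forces $z_l=1$. If $\Psi_l<z_l$, it forces $z_l=0$. Both are impossible, so $z=\Psi(\sigma,z)$.

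The feedback now depends only on strategies, and Step 4 shows that it $11\gamma$-enforces $\mu$. ∎

## B From Feedback to Elaborations

### B.1 Amplifying Supports

A **kind** is a triple $\kappa=(j,b^0,b^1)$, where $b^0,b^1$ are distinct actions in $S_j$. Fix $a^\circ\in S$. For kinds $\kappa=(j,b^0,b^1)$ and $\kappa'=(i,a^0,a^1)$ with $i\ne j$, let

$$
d(\kappa,\kappa')=\sum_{x,y\in\{0,1\}}(-1)^{x+y}\,u_j(b^x,a^y,a^\circ_{-ij}).
$$

This is the change in $j$'s gain from $b^1$ over $b^0$ when $i$ moves from $a^0$ to $a^1$.

Call $S$ **amplifying** if all these numbers are nonzero and there is a cyclic sequence of kinds $(\kappa_l)$, with consecutive kinds belonging to different agents, such that

$$
\prod_l|d(\kappa_l,\kappa_{l-1})|>\prod_l|d(\kappa_l,\kappa_{l+1})|. \tag{6}
$$

**Lemma 3.** *In a generic game, $S$ is amplifying whenever three of the sets $S_i$ have at least two elements, or two have at least three.*

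*Proof.* Each $d(\kappa,\kappa')$ is a nonzero linear form involving four payoff entries. In the first case, take a cycle of three kinds belonging to three agents. In the second, take a cycle of four kinds alternating between two agents, using two different unordered pairs of actions for each.

In both cases, no form on the left of (6) involves the same four entries as a form on the right. By unique factorization, the squares of the two sides are different polynomials. The two sides are therefore generically unequal, and (6) holds for the cycle or its reverse. There are finitely many sets $S$ to consider. ∎

### B.2 Networks of Rare Types

Fix a finite structure. The **main types** of agent $i$ are the elements of $T_i\cup\{\varnothing\}$, where $\varnothing$ stands for no signal. Fix a full-support probability $Q_i$ on them.

Given strategies for the main types, let $m_i$ be their $Q_i$-average and let $\sigma$ be their restriction to the sets $T_i$. The strategies are **$\zeta$-balanced** if they use only actions in $S$ and $\|m_i-\nu_i\|\le\zeta$ for all $i$.

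A **network** is a finite set of states with positive weights. Each state assigns to each agent a main type, a committed type, or one of the network's own types, called **switches**. A switch has a kind $(j,b^0,b^1)$ and is a type of agent $j$. Main types keep the payoffs $u$. A type best responds if it maximizes the weighted sum of its payoffs over the states in which it appears.

**Lemma 4.** *Let $K_1,K_0\subseteq\Sigma$ be disjoint compact sets, and let $\kappa=(j,b^0,b^1)$ be a kind. There is $\zeta>0$ such that, for all $W,\omega>0$, some network with a distinguished switch of kind $\kappa$ has the following properties.*

1. *Its total weight is at most $CW$. The states containing main types have total weight at most $\omega$.*
2. *Let the distinguished switch appear in one further state of weight $W$, where her payoff is $u_j$ and others behave arbitrarily. Suppose that the main types' strategies are $\zeta$-balanced and the other types in the network best respond. Then she plays $b^1$ if $\sigma\in K_1$, and $b^0$ if $\sigma\in K_0$.*
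3. *If $S$ is amplifying, all switches are normal.*

*Proof.* Assume first that $S$ is amplifying, and give all switches the payoffs $u$. A switch's *gain* is her weighted payoff from $b^1$ minus that from $b^0$. Her *value* is her probability of playing $b^1$.

**Thresholds.** Suppose that a switch of agent $j$ appears in states of total weight at most $W'$, and let $y\in\mathbb R$. By (R4), we can add states with committed opponents that shift her gain by $y$ and make the other actions in $S_j$ strictly inferior, whatever happens in the original states. Further states, with committed opponents distributed as $\nu_{-j}$, make the actions outside $S_j$ strictly inferior without affecting comparisons within $S_j$.

The added weight is at most $C(W'+|y|)$. We do this for every switch. Thus switches use only their two designated actions, and we may choose their thresholds freely.

**Logical operations.** Call a pair of sets $(K_1,K_0)$ *computable in kind $\kappa$* if some network satisfies property 2 for some $\zeta>0$ and all sufficiently small $W$. Multiplying all weights, including $W$, by a constant preserves this property. Networks with disjoint sets of switches can be used side by side.

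A *link* is a state containing two switches of different agents, with all other agents committed to $a^\circ$. A link of weight $W'$ adds $W'd(\kappa,\kappa')x$ plus a constant to the gain of its switch of kind $\kappa$, where $\kappa'$ and $x$ are the kind and value of the other switch.

With a threshold at $x=1/2$, a newly linked switch copies or reverses a value in $\{0,1\}$, according to the sign of $d(\kappa,\kappa')$. Suppose that both $(K_1,K_0)$ and $(K_0,K_1)$ are computable in one kind. At most two such links then make both computable in any kind. We call such a pair *computable*.

Let $(K_1,K_0)$ and $(K_1',K_0')$ be computable. Given $\kappa$, choose $\kappa'$ with $d(\kappa,\kappa')>0$, reversing its actions if necessary. Link two switches of kind $\kappa'$ that compute these pairs to a new switch of kind $\kappa$, with equal small weights. A threshold of $3/2$ or $1/2$ for the sum of their values computes

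$$
(K_1\cap K_1',\ K_0\cup K_0')\qquad\text{or}\qquad(K_1\cup K_1',\ K_0\cap K_0'), \tag{7}
$$

respectively. Applying the same construction to the reversed pairs shows that both pairs in (7) are computable.

**Reading strategies.** Fix $t_i\in T_i$, a kind $(j,b^0,b^1)$ with $j\ne i$, and $c\in S_{-ij}$. For $x\in\Delta(S_i)$, put

$$
\phi(x)=u_j(b^1,x,c)-u_j(b^0,x,c).
$$

For any $y_0<y_1$, we claim that the following pair is computable:

$$
\big(\{\phi(\sigma_i(t_i))\ge y_1\},\ \{\phi(\sigma_i(t_i))\le y_0\}\big). \tag{8}
$$

One state containing $t_i$, a new switch, and types committed to $c$ gives the switch a gain of $\phi(\sigma_i(t_i))$. A threshold between $y_0$ and $y_1$ computes (8).

For the reversed pair, use one such state for every other main type $t_i'\ne t_i$, with weight $Q_i(t_i')$. The gain is now

$$
\phi(m_i)-Q_i(t_i)\,\phi(\sigma_i(t_i)).
$$

For balanced strategies, $\phi(m_i)$ is within $C\zeta$ of the constant $\phi(\nu_i)$. So a threshold computes the reversed pair when $\zeta$ is small.

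By (R2), the finitely many functions $\sigma\mapsto\phi(\sigma_i(t_i))$ separate the points of $\Sigma$. Use them as coordinates. Each point of $K_1$ is interior to a closed box that lies in a larger open box missing $K_0$. The first operation in (7) computes the pair consisting of the closed box and the complement of the open one. Applying the second operation to a finite cover of $K_1$ shows that $(K_1,K_0)$ is computable. If $K_1$ is empty, a constant switch suffices.

**Amplification.** By (6), there are positive numbers $\alpha_l$, indexed along the cycle, with

$$
\alpha_l\,|d(\kappa_l,\kappa_{l+1})|<|d(\kappa_l,\kappa_{l-1})|,\qquad\prod_l\alpha_l>1.
$$

Starting from the distinguished switch of a computing network, form a chain of switches whose kinds run repeatedly around the cycle. If the link entering switch $l$ has weight $W_l$, give the link leaving it weight $\alpha_lW_l$. With a suitable threshold, her gain is

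$$
W_l\Big(d(\kappa_l,\kappa_{l-1})\big(x_{l-1}-\tfrac12\big)+\alpha_l\,d(\kappa_l,\kappa_{l+1})\big(x_{l+1}-\tfrac12\big)\Big),
$$

where $x_{l-1}$ and $x_{l+1}$ are her neighbors' values. If $x_{l-1}\in\{0,1\}$, the first term determines the sign. She thus copies or reverses $x_{l-1}$, whatever her successor does.

End the chain with at most two more links that reach kind $\kappa$, followed by the further state of weight $W$. In this last part, let each weight be a fixed small multiple of the preceding one, so that the incoming link again determines each choice.

Going backward from $W$, the weights decrease geometrically from one round of the cycle to the next. The chain, including its threshold states, therefore weighs at most $CW$. The weight of its first link tends to zero as the number of rounds grows. With enough rounds, we can scale the computing network to total weight at most $\min\{W,\omega\}$. We let it compute $(K_1,K_0)$ or $(K_0,K_1)$ according to the parity of the number of reversals. The tolerance $\zeta$ depends only on these two networks, and not on $W$ or $\omega$.

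**General supports.** If $S$ is not amplifying, change the switches' payoffs on links only. The earlier switch of a link receives zero. The later one receives one if their actions have the same superscript, and zero otherwise. Each link then has a fixed positive forward influence and no backward influence. Since at least two agents randomize, the preceding construction applies with any cycle of kinds. ∎

### B.3 Embedding a Signed Structure

In this subsection, constants may also depend on $B$.

**Proposition 3.** *For all $B,\rho>0$, there is $\bar\theta>0$ with the following property. Let $\theta\in(0,\bar\theta]$, $\gamma\in(0,1)$, and $\mu\in\Delta(S)$. Suppose that a feedback $h$ on a finite $B$-bounded structure $\gamma$-enforces $\mu$. Then there is a finite $(C\gamma,C\theta)$-elaboration in which every equilibrium outcome is within $C\gamma$ of $(1-\theta)\nu+\theta\mu$, or within $\rho$ of a Nash equilibrium other than $\nu$. It can be chosen canonical if $S$ is amplifying or $h$ is constant.*

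*Proof.* **Main states.** Fix $p>0$ with $6p<\nu_i(a_i)$ for all $i$ and $a_i\in S_i$. Let $Q_i(t_i)=p\,q_i(t_i)$ on $T_i$, and assign the remaining probability to $\varnothing$. For each profile $t$ of main types, create a state of weight

$$
(1-\theta)\prod_iQ_i(t_i)+\theta\,r(t)\prod_iq_i(t_i),
$$

omitting the second term if some $t_i=\varnothing$. These weights are positive when $\bar\theta B<(1-\bar\theta)p^n$. All main types are normal.

**Feedback states.** By compactness, there is $\xi>0$ with the following property:

$$
\sigma\text{ is optimal for some }w\text{ with }\|w-v(\sigma)-h(\sigma)\|\le\xi\ \Longrightarrow\ \|o(\sigma)-\mu\|\le2\gamma. \tag{9}
$$

By (R1), each $E_i$ has a basis of vectors $g=U_i(b^1,c)-U_i(b^0,c)$, where $(j,b^0,b^1)$ is a kind with $j\ne i$ and $c\in S_{-ij}$. For each $t_i\in T_i$, write

$$
h_i(\sigma)(t_i)=C_1\gamma\sum_g\big(f_g(\sigma)-\tfrac12\big)g,
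$$

where each $f_g\colon\Sigma\to[0,1]$ is continuous and $C_1$ depends only on the bases.

Fix a large integer $D$. For each $t_i$, each $g$, and each $l=1,\dots,D$, apply Lemma 4 with the kind belonging to $g$ and

$$
K_1=\{f_g\ge l/D\},\qquad K_0=\{f_g\le(l-1)/D\},\qquad W=\theta\,q_i(t_i)\,C_1\gamma/D .
$$

Add a state of weight $W$ containing $t_i$, the distinguished switch, and types committed to $c$.

When these $D$ switches behave as in Lemma 4, their average value is within $1/D$ of $f_g(\sigma)$. The added states then contribute $\theta q_i(t_i)h_i(\sigma)(t_i)$ to the centered payoff vector of $t_i$, up to two terms. One is an error of norm at most $C\theta q_i(t_i)/D$. The other is a fixed vector of norm at most $C\theta\gamma q_i(t_i)$, which we cancel using (R4) and states with committed opponents. Choose $D$ so that the error is at most $\theta q_i(t_i)\xi/2$. If $h$ is constant, (R4) supplies the feedback directly and no switches are needed.

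Let $\zeta$ be the smallest tolerance among these finitely many networks. Let $\omega$ bound the total weight of their internal states that contain main types. By Lemma 4, we may choose $\omega$ last and arbitrarily small. In particular, take $\omega\le\theta\min_{i,t_i}Q_i(t_i)$.

The states other than the main ones weigh at most $C\theta\gamma$ in total. The total weight of all states is within $C\theta$ of one, and normalizing gives the prior. Each main type's posterior over the others' types is within $C\theta$ of $Q_{-i}$, and so is the prior distribution of those types. We thus have a $(C\gamma,C\theta)$-elaboration, canonical in the stated cases.

**Average play.** Consider any equilibrium, and let $m_i\in\Delta(A_i)$ be the $Q_i$-average of the main types' strategies. Every main type's belief about the others' actions is within $C\theta$ of $m_{-i}$. Hence every action used by $m_i$ is within $C\theta$ of being a best reply to $m_{-i}$. The outcome is within $C\theta$ of $m=\bigotimes_im_i$.

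By compactness, $m$ is as close as we wish to some Nash equilibrium of $\Gamma$ once $\bar\theta$ is small. This choice of $\bar\theta$ depends only on $\Gamma$, $\nu$, $B$, and $\rho$. If that equilibrium is not $\nu$, the second alternative of the proposition holds.

Otherwise, for small $\bar\theta$, all main types play in $S$, fact (R3) applies to $m$, and $m_i(a_i)>3p$ for all $a_i\in S_i$. The types in $T_i$ have $Q_i$-probability at most $3p$, so type $\varnothing$ must use every action in $S_i$. Apart from states of weight at most $\omega$, she faces exactly $m_{-i}$. Her indifference and (R3) give

$$
\|U_i(m_{-i})\|\le C\omega\quad\text{for all }i,\qquad\|m-\nu\|\le C\omega. \tag{10}
$$

For small $\omega$, the strategies are therefore $\zeta$-balanced, and all distinguished switches behave as in Lemma 4.

**The outcome.** Consider the centered payoff vector of $t_i\in T_i$, computed with the unnormalized weights and divided by $\theta q_i(t_i)$. By (10) and the construction, its distance from $v_i(\sigma)(t_i)+h_i(\sigma)(t_i)$ is at most

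$$
\frac{\xi}{2}+\frac{C\omega}{\theta q_i(t_i)}.
$$

This is at most $\xi$ for small $\omega$. By (9), $\|o(\sigma)-\mu\|\le2\gamma$.

The main states contribute $(1-\theta)m+\theta o(\sigma)$ to the unnormalized outcome, and the other states contribute mass at most $C\theta\gamma$. Taking $\omega\le\gamma$, we conclude that the outcome, before and after normalization, is within $C\gamma$ of $(1-\theta)\nu+\theta\mu$. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 2

If $\nu$ is pure, then $\mu=\nu$, and $\Gamma$ itself is the required elaboration. Otherwise, take $B$ from Proposition 2 and $\bar\theta$ from Proposition 3. Neither depends on $\mu$ or $\varepsilon$. Apply both propositions with $\gamma$ so small that $C\gamma\le\varepsilon$.

Outside the exceptional case, either at least three agents randomize, or two agents randomize over at least three actions each. In a generic game, Lemma 3 shows that $S$ is amplifying. The elaboration can then be chosen canonical. ∎

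### C.2 Proof of Theorem 1

Suppose that $\mu\in\mathrm{CE}(\Gamma;S)$ and $\mu\ne\nu$. Since $\nu$ is isolated, we can choose $\rho$ so that every other Nash equilibrium is at least $2\rho$ away from it. Apply Theorem 2 with a fixed $\theta$. For every small $\varepsilon$, it gives an $\varepsilon$-elaboration whose equilibrium outcomes are all at distance at least

$$
\min\{\rho,\ \theta\|\mu-\nu\|/2\}
$$

from $\nu$. So $\nu$ is not robust. In a generic game, this also shows that $\nu$ is not canonically robust, unless exactly two agents randomize over two actions each.

In that remaining case, we use the familiar contagion argument for risk dominance. Let agents $1$ and $2$ randomize over $\{0,1\}$, and write $p_i=\nu_i(1)$. When the other agent $j$ plays $1$ with probability $x$, agent $i$'s gain from action $1$ is $d_i(x-p_j)$, with $d_i\ne0$.

If $d_1d_2<0$, the four incentive constraints order the ratios $\mu(a)/\nu(a)$ cyclically. This forces $\mu=\nu$, a contradiction. After relabeling, we may therefore assume that $d_1,d_2>0$.

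Generically $p_1+p_2\ne1$, because $p_1$ and $p_2$ are nonconstant rational functions of different agents' payoffs. Relabeling both agents' actions if necessary, choose $y$ with $p_2<y<1-p_1$.

Form a structure with types $1,\dots,D$, each of mass $1/D$. Odd types belong to agent $1$ and even types to agent $2$. Every other agent has one type of mass one. At the profile containing $l$ and $l+1$, set

$$
r=D\,c_l\min\{1,\ \gamma'(1+\alpha)^l\},\qquad c_l=\begin{cases}2y&l\text{ even},\\2(1-y)&l\text{ odd}.\end{cases}
$$

Set $r=0$ elsewhere. This structure is $2$-bounded.

For small $\alpha>0$, each type $l>1$ of agent $i$ puts relative weight greater than $p_j$ on her predecessor. Let $h$ be a constant feedback of norm $\gamma$ that favors action $1$ for type $1$ and vanishes elsewhere. For small $\gamma'>0$, type $1$ must play $1$. By induction, so must all the other types.

As $D\to\infty$, the total mass $\int r\,dq$ tends to one. Thus, for large $D$, the feedback $\gamma$-enforces the point mass on the profile in $S$ at which both agents play $1$. Proposition 3, with fixed small $\theta$ and $\gamma\to0$, gives canonical elaborations whose equilibrium outcomes are bounded away from $\nu$. ∎

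### C.3 Proof of Proposition 1

Suppose that $\mathrm{CE}(\Gamma;S)\ne\{\nu\}$. The elaborations in the first paragraph of Appendix C.2 are $(\varepsilon,C\theta)$-elaborations, by Proposition 3. Given $\tau>0$, fix $\theta$ with $C\theta\le\tau$ and let $\varepsilon\to0$. This shows that $\nu$ is not robust to weak correlation.

For the converse, we adapt the argument of Kajii and Morris (1997). Suppose that $\mathrm{CE}(\Gamma;S)=\{\nu\}$. Then $\nu$ is the only correlated equilibrium of the game restricted to $S$. Indeed, actions outside $S$ are strictly inferior at $\nu$, so mixing a small amount of any other such equilibrium into $\nu$ would give a second element of $\mathrm{CE}(\Gamma;S)$.

Choose $\tau>0$ so that all best replies to beliefs within $2\tau$ of $\nu_{-i}$ lie in $S_i$. In an $(\varepsilon,\tau)$-elaboration, call a type *good* if it is normal and its posterior is within $\tau$ of the prior. Restrict good types to actions in $S_i$. The restricted Bayesian game has an equilibrium by the Kakutani–Fan–Glicksberg theorem, since there are countably many types and payoffs are bounded.

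The outcome of this equilibrium puts weight at most $\varepsilon$ outside $S$. It violates each incentive constraint of the game restricted to $S$ by at most $C\varepsilon$. Given $\delta>0$, compactness places it within $\min\{\delta,\tau\}$ of $\nu$ for all small $\varepsilon$, uniformly over elaborations.

A good type's belief about the others' actions is within $\tau$ of their distribution under this outcome, and hence within $2\tau$ of $\nu_{-i}$. The restriction on her actions therefore does not bind. We have found an equilibrium of the unrestricted elaboration with an outcome within $\delta$ of $\nu$. ∎
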